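# Top-K Search using Persistent Noisy Comparisons: Sharp Bounds on Cost, List Size and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ items with an unknown ranking, we study how to find a short list containing all of the top $k$. Each pair can be compared only once, and each answer is independently wrong with probability at most $q<1/2$. Let $\delta$ be the allowed failure probability, and put $t=\log(1/\delta)$, $D=(1-2q)\log\frac{1-q}{q}$ and $I=-\log\big(2\sqrt{q(1-q)}\big)$. We give an adaptive algorithm that uses at most $(1+\epsilon)N\log(k/\delta)/D+O(N)$ comparisons. Its list has at most $k+t/D+O(\sqrt t)$ items, all of rank at most $k+t/I+O(\sqrt t)$. We prove that all three leading constants are optimal as $\delta\to0$. We also prove that the $\sqrt t$ term in the list size is necessary, even when every pair is observed.

## 1 Introduction

Consider a set $\mathbf X$ of $N$ items with an unknown ranking $\pi$, from which we wish to select the best $k$ using pairwise comparisons. The comparisons are noisy and *persistent*: asking about a pair a second time returns the same answer. The items of ranks $k$ and $k+1$ are then distinguished by a single noisy bit, so the top $k$ cannot be recovered exactly with high confidence. The natural goal is a slightly longer list that contains them all.

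Eriksson [1, Theorem 4.2] gave a voting algorithm for this setting that uses $O(N\log^2N)$ comparisons at constant confidence. Its analysis yields a list of $O(\log N)$ items that contains the top $\Omega(\log N)$, under a condition that forces $q<1/6$.

Three questions arise. How many comparisons are needed? How short can the list be? How far down the ranking must it reach? We answer all three, with sharp leading constants, for every $q<1/2$ and $k\le N/2$. One algorithm attains the three optima together. In the regime of [1], where $k=\Theta(\log N)$ and $\delta$ is constant, it uses $O(N\log\log N)$ comparisons, which is the optimal order. Its list contains the top $k$ and lies within the top $k+O(1)$.

### 1.1 Related Work

To our knowledge, the best previous bounds for this problem come from sorting. Braverman and Mossel [2] place every item within $O(\log N)$ positions of its rank using $O(N\log N)$ comparisons, for any fixed error rate below $1/2$. Geissmann, Leucci, Liu and Penna [3] do so in $O(N\log N)$ time, for a common error rate below $1/4$ or for unequal rates below $1/11$. They also show that this order of dislocation is necessary. Cutting the sorted sequence gives a list of $k+O(\log N)$ items. For the maximum, Addanki, Galhotra and Saha [4] find an item of rank $O(\log^2(N/\delta))$ with $O(N\log^2(N/\delta))$ comparisons. Procaccia, Reddi and Shah [5] study which subset is most likely to contain the best item, given the data.

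| | Comparisons | List size minus $k$ | Worst rank minus $k$ |
|---|---|---|---|
| Voting [1], $k=\Theta(\log N)$ | $O(N\log^2N)$ | $O(\log N)$ | |
| Sorting [2, 3] | $O(N\log N)$ | $O(\log N)$ | $O(\log N)$ |
| Theorem 3.2 | $(1+\epsilon)\frac ND\log\frac k\delta+O(N)$ | $\frac tD+O(\sqrt t)$ | $\frac tI+O(\sqrt t)$ |
| Lower bounds, Section 4 | $(1-\delta-o(1))\frac ND\log\frac k\delta$ | $\frac tD+\Omega(\sqrt t)$ | $\frac tI-O(\log t)$ |

When $k/\delta=N^{o(1)}$, our bounds improve on sorting in order of magnitude in all three columns. When $\delta$ is an inverse polynomial in $N$, the orders agree, and our contribution is the optimal constants.

If a comparison can be repeated with fresh noise, selection takes $\Theta(N\log(k/\delta))$ comparisons, by Feige et al. [6]. In that easier model the constant $1/D$ was found for the maximum by Zhu et al. [7], and for threshold functions by Wang et al. [8] and by Gu, Li and Xu [9]. We reach the same constant without fresh noise.

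Several of our ingredients are borrowed:

- pruning by votes against selected items [1];
- bracketing the target rank from a sorted sample, due to Floyd and Rivest [10];
- minimum-disagreement orders and their analysis by counting inversions [2];
- asymmetric tests [8, 9] and running log-likelihood ratios [11];
- lower bounds by change of measure [12], averaged over permutations as in [13].

### 1.2 Paper Organization

Section 2 fixes the model and notation. Section 3 presents the algorithm and the main theorem, and Section 4 gives the lower bounds. Section 5 concludes, and the Appendix contains the detailed proofs.

## 2 Top-K Search and Notation

Item $x$ has rank $\pi_x$, and rank 1 is best. The *top-$a$ items* are those with $\pi_x\le a$. Each unordered pair $\{x,y\}$ has one fixed answer, naming a winner and a loser. The answer is wrong with probability $q_{xy}\le q$, independently of all other pairs. The algorithm knows $q\in(0,1/2)$ but not the $q_{xy}$. It may use random coins, and its cost is the number of distinct pairs it queries.

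Logarithms are natural, and $\mathrm{kl}(\cdot\|\cdot)$ is the binary relative entropy. We write
$$\Delta=1-2q,\quad \lambda=\log\tfrac{1-q}{q},\quad D=\lambda\Delta=\mathrm{kl}(1-q\|q),\quad I=\mathrm{kl}(\tfrac12\|q),\quad t=\log\tfrac1\delta .$$
Note that $I<D$.

**Definition 1.** The **margin** $w(x,B)$ is the number of losses minus the number of wins of $x$ against the items of $B\setminus\{x\}$.

**Definition 2.** A **best-fit order** of a set $B$ is a linear order of $B$ that disagrees with the fewest answers on pairs inside $B$.

**Definition 3.** A set $B$ is **$g$-sortable** if, in every best-fit order of $B$ and for every $a$, at most $g$ of the first $a$ items are not among the $a$ truly best items of $B$.

## 3 Top-K Search Using Supermajority Votes

The search has two stages. The first decides all but $O(t)$ items near rank $k$, and makes all of the comparisons. The second chooses the list from the undecided items.

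Fix $\epsilon\in(0,1)$. Choose $\theta\in(0,\Delta/8)$ and an integer $b\ge16$ such that, with $D_\theta=\mathrm{kl}(1-q-2\theta\,\|\,q+\theta)$,
$$(1+\theta)^2\Big(1+\frac{10}{b-1}\Big)\frac{D}{D_\theta}+\theta\le1+\epsilon. \tag{1}$$
Next choose sufficiently large constants $K_0,K_1,K_2,K_3$, in that order, and finally a sufficiently small $c>0$. The constant $K_0$ depends only on $q$, and the others only on $q$ and $\epsilon$. Throughout this section we assume
$$1\le k\le N/2,\qquad e^{-cN}\le\delta\le1/2. \tag{2}$$
In particular $N\ge(\log 2)/c$ is large.

Let $r$ be the largest integer with $Nb^{-r}\ge\lceil K_2t\rceil$, and set
$$m=\lceil Nb^{-r}\rceil,\quad n_i=mb^{r-i},\quad s=K_3\log\frac N\delta,\quad h=\log\frac{k+m}{\delta}+K_1,\quad \ell_i=\Big\lceil\frac{h+i}{D_\theta}\Big\rceil .$$
For $K_3$ large and $c$ small, these choices give
$$K_2t\le m\le b\lceil K_2t\rceil,\qquad n_{r-1}\le s<N\le n_0\le2N,\qquad k+2n_1\le N. \tag{3}$$

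### 3.1 Narrowing the Window

Each round sorts a small sample and takes from it two sets of voting items, one slightly better than rank $k$ and one slightly worse. An item is rejected only if it loses to the worse set at nearly the rate $1-q$ expected of a poor item. This threshold protects a good item with an error exponent close to $D$ per vote. A simple majority would give only $I$.

Voters are drawn with replacement, and we analyze the draws conditionally on all the answers. The independence of the votes therefore comes from the algorithm's coins, and it does no harm if a pair is drawn twice.

---

**Algorithm 1 - WindowReduce**

**Given:** The items $\mathbf X$ and the parameters above.

**Method:** Start with accepted set $A=\emptyset$ and undecided set $Y=\mathbf X$. For $i=0,\dots,r-1$, put $n=n_i$, $n'=n_{i+1}$, $p=\min\{1,s/n\}$ and $\nu=pn$, and do the following.

1. Mark each item of $\mathbf X$ independently with probability $p$. Let $M$ be the marked set and $V=Y\cap M$. Abort if $|Y|>5n$ or $|V|>6\nu$.
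2. Query all pairs in $V$ and find a best-fit order of $V$. Let $F(a)$ be the set of items whose position in this order is at most $p(a-|A|)$.
3. Let $R^+=F(k+2n')\setminus F(k+n')$. If $k\ge2n'$, also let $R^-=F(k-n')\setminus F(k-2n')$. Abort if a set so defined is empty.
4. For each $x\in Y$, take a *pilot poll* of $x$ against $R^+$.
   - (a) If $x$ loses more than half of it, take a *main poll* against $R^+$. Reject $x$ if it loses at least a fraction $1-q-2\theta$ of this poll.
   - (b) Otherwise, if $k\ge2n'$, take a *main poll* against $R^-$. Accept $x$ if it wins at least a fraction $1-q-2\theta$ of this poll.
5. Move the accepted items from $Y$ to $A$, and delete the rejected items from $Y$.

If $n>s$, the round is *sampled*: a pilot poll uses $\lceil\theta\ell_i\rceil$ independent uniform draws from the voting set, and a main poll uses $\ell_i$. If $n\le s$, the round is *full*: each poll uses every voter once. An item compared with itself wins.

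**Output:** The sets $A$ and $Y$.

---

**Theorem 3.1.** *Under (2), WindowReduce always uses at most $(1+\epsilon)\frac ND\log\frac k\delta+CN$ comparisons, where $C=C(q,\epsilon)$. With probability at least $1-\delta/2$ it does not abort, and:*

1. *every item of $A$ has rank at most $k-m$;*
2. *$A\cup Y$ contains the top-$(k+m)$ items;*
3. *every item of $Y$ has rank in $(k-2m,k+2m]$.*

*Proof.* Combine Propositions 2 and 3 in the Appendix. □

### 3.2 Choosing the List

The last round is full, so all pairs inside $Y$ have already been queried. We now apply two filters, one for the size of the list and one for its worst rank.

---

**Algorithm 2 - ShortlistSearch**

**Given:** The items $\mathbf X$ and $k,q,\delta,\epsilon$.

**Method:**

1. Run WindowReduce to obtain $A$ and $Y$, and find a best-fit order of $Y$. For $0\le j\le m$, let $P_j$ consist of the $j$ items that follow position $k-|A|$.
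2. Put $d_1=\lceil t/D+K_0\sqrt m\rceil$ and $d_2=\lceil t/I+K_0\sqrt m\rceil$.
3. Give each $x\in Y$ the score $\varphi(x)=\max_{0\le j\le m}w(x,P_j)$. Let $S_1$ consist of the $k+d_1-|A|$ items of $Y$ with the smallest scores.
4. Let $S_2=\{x\in Y: w(x,P_{d_2})\le0\}$.

**Output:** $S=A\cup(S_1\cap S_2)$. If a step aborts or is undefined, output the empty set.

---

**Theorem 3.2.** *For every $q\in(0,1/2)$ and $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds whenever $1\le k\le N/2$ and $e^{-cN}\le\delta\le1/2$. ShortlistSearch always uses at most*
$$(1+\epsilon)\,\frac ND\log\frac k\delta+CN$$
*comparisons. With probability at least $1-\delta$, its output $S$ contains all the top-$k$ items and satisfies*
$$|S|\le k+\frac tD+C\sqrt t,\qquad \max_{x\in S}\pi_x\le k+\frac tI+C\sqrt t .$$

*Proof.* Theorem 3.1 bounds the cost. By that theorem and Propositions 4 and 5 in the Appendix, the following hold together with probability at least $1-\delta$: conclusions 1–3 of Theorem 3.1 are true, both $S_1$ and $S_2$ contain every top-$k$ item of $Y$, and $S_2$ has no item of rank greater than $k+d_2$. Then $S$ contains the top $k$, has at most $k+d_1$ items, and has worst rank at most $k+d_2$. Finally, $m=O(t)$ by (3). □

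Best-fit orders are needed only for sets of $O(\log(N/\delta))$ items. Dynamic programming over subsets therefore makes the running time polynomial in $N/\delta$, for fixed $q$ and $\epsilon$.

## 4 Limits of Top-K Search

In this section every $q_{xy}$ equals $q$. An algorithm, possibly randomized, has **size slack** $d$ if, for every ranking, with probability at least $1-\delta$ its output contains the top $k$ and has at most $k+d$ items. It has **rank slack** $d$ if, in the same sense, its output contains the top $k$ and lies within the top $k+d$. Here $d\ge0$ is an integer.

The first theorem holds even for algorithms that query every pair.

**Theorem 4.1.** *There are $c',C',t_0>0$, depending only on $q$, such that if $t\ge t_0$ and $N-k\ge4t/I$, then:*

*(a) size slack $d$ requires $d\ge t/D+c'\sqrt t$;*

*(b) rank slack $d$ requires $d\ge t/I-C'\log t$.*

*Proof.* See Section 6.3. □

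Thus, for $t_0\le t\le cN$, $k\le N/2$ and $c$ small, the shortest possible list has $k+t/D+\Theta(\sqrt t)$ items.

**Theorem 4.2.** *Let $k+d<N$, and let $Q$ be an algorithm's expected cost on a uniformly random ranking.*

*(a) Size slack $d$ requires*
$$Q\ge\frac{(1-\delta)(N-k-d)}{D}\log\frac{(1-\delta)\,k\,(N-k-d)}{e\,\delta\,(N-k)}.$$

*(b) Rank slack $d$ requires, for every integer $1\le u\le\min\{k,N-k-d\}$,*
$$Q\ge\frac{(1-\delta)(N-d-2u)}{D}\log\frac{(1-\delta)u}{e\,\delta}.$$

*Proof.* Both parts follow from Proposition 6, as shown in Section 6.4. □

Suppose that $N\to\infty$ and $k/\delta\to\infty$, with $k\le N/2$, $\delta\le1/2$ and $d=o(N)$. Taking $u=\lceil k/\log(k/\delta)\rceil$ in (b) gives
$$Q\ge(1-\delta-o(1))\frac ND\log\frac k\delta .$$
So the cost in Theorem 3.2 has the optimal order, and it has the optimal constant when $\delta\to0$. When $k=o(N)$, part (a) gives the same bound for any list of $o(N)$ items, with no restriction on ranks.

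## 5 Conclusions

With persistent errors, one algorithm attains the optimal leading constants for the number of comparisons, the length of the list and its worst rank. For the length, the order of the second term is also determined. For the worst rank, the second term remains between $-O(\log t)$ and $O(\sqrt t)$. Our lower-order constants are large, and we have not optimized their dependence on $q$ or the running time. Closing the gap for the worst rank and finding a practical implementation are natural next steps.

## 6 Appendix

In Sections 6.1–6.3 we name each item by its true rank, which the algorithm does not see. We write $[a]$ for the top-$a$ items, so that $[a]=\emptyset$ for $a\le0$, and we write $(a,a']=[a']\setminus[a]$.

For a single pair, let $\zeta=1$ if its answer is wrong and $\zeta=-1$ otherwise. Since the error probability is at most $q$,
$$\mathbb E\,e^{\lambda\zeta}\le1,\qquad \mathbb E\,e^{\lambda\zeta/2}\le2\sqrt{q(1-q)}=e^{-I}. \tag{4}$$

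### 6.1 Proof of Theorem 3.1

We begin by showing that a best-fit order is nearly correct. The bound is strong enough for a union bound over subsets, so it will also cover adaptively chosen sets.

**Lemma 1.** *Let $\kappa=-\log(1-e^{-I/2})$. A fixed set $B$ fails to be $g$-sortable with probability at most $\exp(\kappa|B|-Ig^2/2)$.*

*Proof.* An order with $u$ inversions can be best-fit only if at least half of its $u$ inverted pairs have wrong answers. By (4), this has probability at most $e^{-Iu}$.

If a prefix contains more than $g$ items that do not belong there, it also omits more than $g$ that do. The order then has more than $g^2$ inversions. For $0<z<1$,
$$\sum_\sigma z^{\mathrm{inv}(\sigma)}=\prod_{j=1}^{|B|}(1+z+\dots+z^{j-1})\le(1-z)^{-|B|}.$$
Taking $z=e^{-I/2}$ gives $\sum_{\sigma:\,\mathrm{inv}(\sigma)>g^2}e^{-I\,\mathrm{inv}(\sigma)}\le e^{-Ig^2/2}e^{\kappa|B|}$. □

Put $\gamma=\theta/(30b)$ and $W_i=(k-2n_i,k+2n_i]$. For $0\le i\le r$, let $H_i$ be the event that the first $i$ rounds are completed and that afterwards:

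- **(Ha)** $A\subseteq[k-n_i]$, and no item of $[k+m]$ has been rejected.
- **(Hb)** At most $\gamma n_i$ items of $[k+n_i]$ have been rejected.
- **(Hc)** $|Y\setminus W_i|\le n_i$. Moreover, $Y\subseteq W_i$ if $i\ge1$ and round $i-1$ was full.

The event $H_0$ always holds, and $H_r$ implies conclusions 1–3 of Theorem 3.1. Let $U_i=W_i$ if $n_i\le s/b$, and $U_i=\mathbf X$ otherwise. Then $H_i$ implies $|Y|\le5n_i$ and $Y\subseteq U_i$.

In round $i$, the sets $R^+$ and $R^-$ are meant to sample the intervals
$$J^+=(k+n',k+2n'],\qquad J^-=(k-2n',k-n'].$$
We consider $J^-$ only when $k\ge2n'$. By (3), each interval considered has exactly $n'$ items. Below, $J$ ranges over these intervals and $a$ over their endpoints. Let $G_i$ be the event that:

- **(G1)** $\big||Z\cap M|-p|Z|\big|\le\gamma\nu$ for each of the at most nine sets $Z=Y,\ Y\cap[a],\ J,\ J\setminus Y$.
- **(G2)** Every subset of $U_i$ with at most $6\nu$ items is $\gamma\nu$-sortable.
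- **(G3)** For each $x\in U_i$ and each $J$, at most $q\nu/b+\gamma\nu$ marked items of $J\setminus\{x\}$ have a wrong answer against $x$.

**Proposition 1.** *We have $\sum_{i<r}P(H_i\setminus G_i)\le\delta/10$. On $H_i\cap G_i$, round $i$ does not abort, and each voting set $R$, with its interval $J$, has the following properties. An item of $Y$ that is better than all of $J$ loses to at most a fraction $q+\theta$ of $R$. An item of $Y$ that is worse than all of $J$ beats at most a fraction $q+\theta$ of $R$.*

*Proof.* By Bernstein's inequality, a sum of independent indicators with mean at most $5\nu$ deviates from its mean by more than $\gamma\nu$ with probability at most $2e^{-\gamma^2\nu/11}$. We apply this to (G1) conditionally on the answers and the earlier rounds. We apply it to (G3) unconditionally, where each mean is at most $qpn'=q\nu/b$. Lemma 1 handles (G2). Hence
$$P(H_i\setminus G_i)\le(18+4|U_i|)\,e^{-\gamma^2\nu/11}+(|U_i|+1)^{6\nu}e^{6\kappa\nu-I\gamma^2\nu^2/2}.$$

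We always have $\nu\ge m$. Also, either $|U_i|\le4\nu$, or $|U_i|=N$ and $\nu\ge s/b$. Taking $K_2$ and $K_3$ large therefore makes $\nu$ as large, and $\log(|U_i|+1)/\nu$ as small, as we wish. The bound above is then at most $e^{-\gamma^2\nu/20}$. Since $\nu$ is either $s$ or $n_i$, the sum over rounds is at most
$$Ne^{-\gamma^2s/20}+\sum_{j\ge m}e^{-\gamma^2j/20}\le\delta/10 .$$

Now assume $H_i\cap G_i$. Then $|V|\le5\nu+\gamma\nu\le6\nu$, so Step 1 does not abort and (G2) applies to $V$.

Each endpoint $a$ lies in $[0,N]$ and within $n$ of $k$. By (Ha) and (Hb), $|Y\cap[a]|$ is within $\gamma n$ of $a-|A|$. By (G1), $|V\cap[a]|$ is then within $2\gamma\nu$ of $p(a-|A|)$. It is therefore within $2\gamma\nu+1\le3\gamma\nu$ of $|F(a)|$. Together with (G2), this gives $|F(a)\,\triangle\,(V\cap[a])|\le5\gamma\nu$. Hence
$$|R\,\triangle\,(V\cap J)|\le10\gamma\nu .$$

The set $J\setminus Y$ consists of rejected items of $[k+n]$, so it has at most $\gamma n$ members. By (G1), $|V\cap J|\ge\nu/b-3\gamma\nu$. Thus $|R|\ge\nu/b-13\gamma\nu>0$, and Step 3 does not abort.

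Let $x\in Y\setminus J$. A voter who places $x$ on the wrong side of $J$ either lies outside $V\cap J$ or is counted in (G3). The fraction of such voters is at most
$$\frac{q\nu/b+11\gamma\nu}{\nu/b-13\gamma\nu}=\frac{q+11\theta/30}{1-13\theta/30}\le q+\theta,$$
where we used $q+\theta\le1/2$. □

With these voting sets, the polls carry the invariant from one round to the next.

**Proposition 2.** $P(H_r)\ge1-\delta/2$.

*Proof.* For the analysis, stop the run before the polls of the first round $i$ in which $H_i\cap G_i$ fails. All events below refer to this stopped run. Given all the answers, the earlier rounds and the current marks, the polls of different items are independent.

Call $x$ *misjudged* in round $i$ if it is rejected although $x\le k+n'$, or accepted although $x>k-n'$. Call it a *straggler* if it stays in $Y$ although $x\notin W_{i+1}$.

By Proposition 1, and since $q+\theta<1/2<1-q-2\theta$, a full round has no misjudged items and no stragglers. In a sampled round, the Chernoff bound for the main poll shows that each item is misjudged with conditional probability at most
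$$e^{-\ell_iD_\theta}\le e^{-h-i}. \tag{5}$$
For $x$ to be a straggler, its pilot poll or its main poll must deviate from its mean fraction by at least $\theta$ in a specified direction. By Hoeffding's inequality, this has conditional probability at most $2e^{-2\theta^3\ell_i}$.

*Failure of (Ha).* Items are accepted only in rounds with $k\ge2n'$, and in those rounds $|Y|\le5bn'\le3bk$. Rejecting an item of $[k+m]$ is always a misjudgment, because $n'\ge m$. By (5), the probability that (Ha) is ever violated is at most
$$(3bk+k+m)\cdot2e^{-h}\le(6b+2)e^{-K_1}\delta\le\delta/10 .$$

*Failure of (Hb).* Fix a set $Z$ of items, and assign a round to each of its members. Conditioning on successive rounds and using (5), the probability that each member is misjudged in its assigned round is at most the product of the bounds (5). Summing over assignments, all of $Z$ is misjudged with probability at most $(2e^{-h})^{|Z|}$.

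Suppose that (Ha) holds after $j$ rounds but (Hb) fails. Then more than $\gamma n_j$ items of $(k,k+n_j]$ have been rejected, and each of them was misjudged. For $K_1$ large, this has probability at most
$$2^{n_j}(2e^{-K_1})^{\gamma n_j}\le e^{-n_j}.$$

*Failure of (Hc).* This requires a sampled round with more than $n/b$ stragglers among at most $5n$ items. Since $\ell_i\ge K_1/D_\theta$, for $K_1$ large the probability is at most
$$2^{5n}\big(2e^{-2\theta^3\ell_i}\big)^{n/b}\le e^{-n}.$$

Summed over all rounds, the last two kinds of failure contribute at most $2\sum_{j\ge m}e^{-j}\le\delta/10$. Adding the bound of Proposition 1, the total failure probability is at most $3\delta/10$. □

It remains to count comparisons. The abort rules make this count hold on every run.

**Proposition 3.** *WindowReduce always uses at most $(1+\epsilon)\frac ND\log\frac k\delta+O(N)$ comparisons.*

*Proof.* In a full round $V=Y$, so the polls use only pairs queried in Step 2. In a sampled round each item costs at most $(1+\theta)(h+i)/D_\theta+3$. Round 0 polls $N$ items, and round $i\ge1$ polls at most $5n_i\le10Nb^{-i}$. The polls therefore cost at most
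$$(1+\theta)\Big(1+\frac{10}{b-1}\Big)\frac{Nh}{D_\theta}+O(N).$$
Since $m=O(t)$, we have $h\le\log(k/\delta)+\log(1+m)+K_1\le(1+\theta)\log(k/\delta)+O(1)$.

Step 2 costs at most $18\nu^2\le18s^{3/2}\sqrt{n_i}$ in round $i$, and at most $34s^{3/2}\sqrt N$ in total. As $t\le cN$,
$$s^{3/2}\sqrt N\le(2K_3)^{3/2}\big(\sqrt N\log^{3/2}N+\sqrt c\,Nt\big).$$
For $c$ small, Step 2 thus costs at most $\theta Nt/D+O(N)$ in total. The claim follows from (1). □

### 6.2 Proof of Theorem 3.2

Let $J_j=(k,k+j]$ and $W=W_r=(k-2m,k+2m]$. Since $K_2$ is chosen after $K_0$, we may assume that $d_1,d_2\le m/2$. In this subsection, implied constants depend only on $q$.

Take $g=O(\sqrt m)$ large enough that $2^{4m}e^{4\kappa m-Ig^2/2}\le e^{-m}$. By Lemma 1, all subsets of $W$ are $g$-sortable, except with probability $e^{-m}\le\delta/10$. Let $\mathcal E$ be the event that this holds together with $H_r$. Then $P(\mathcal E)\ge1-6\delta/10$.

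On $\mathcal E$, for $0\le j\le m$, the best $k-|A|+j$ items of $Y$ are exactly $[k+j]\setminus A$. Hence $|P_j\triangle J_j|\le4g$, and
$$|w(x,P_j)-w(x,J_j)|\le4g\qquad(x\in Y,\ 0\le j\le m). \tag{6}$$
This reduces the analysis to events about the fixed intervals $J_j$. We bound the probabilities of those events without conditioning on the run.

**Proposition 4.** *The probability that $\mathcal E$ holds and $S_2$ either omits an item of $Y\cap[k]$ or contains an item outside $[k+d_2]$ is at most $\delta/10$.*

*Proof.* By (6), such a failure requires an $x\in W$ for which either $x\le k$ and $w(x,J_{d_2})\ge-4g$, or $x>k+d_2$ and $w(x,J_{d_2})\le4g$. In both cases, the sum of $\zeta$ over the $d_2$ pairs joining $x$ to $J_{d_2}$ is at least $-4g$. By (4) and a union bound, the probability is at most
$$4m\,e^{2\lambda g-Id_2}\le\delta\exp\big(O(\sqrt m)-IK_0\sqrt m\big).$$
This is at most $\delta/10$ for $K_0$ large. □

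The size filter needs more care. A top item is lost only if $d_1+1$ other items all score at least as well as it does.

**Proposition 5.** *The probability that $\mathcal E$ holds and $S_1$ omits an item of $Y\cap[k]$ is at most $\delta/10$.*

*Proof.* Write $d=d_1$, and define
$$Z=\max_{x\in W\cap[k]}\ \max_{0\le j\le m}w(x,J_j),\qquad \xi_j=w\big(k+j+1,\,J_{\min\{j,m\}}\big)\quad(0\le j<2m).$$
These variables depend on disjoint sets of pairs, so they are independent. Each $\xi_j$ is a sum of $\min\{j,m\}$ independent signs, each with mean at least $\Delta$. Let $\xi$ be the $(d+1)$-th smallest of the $\xi_j$, and let $\xi^+=\max\{\xi,0\}$.

Suppose that $\mathcal E$ holds and some $x\in Y\cap[k]$ is omitted. Since $|Y\cap[k]|=k-|A|$, the set $S_1$ contains at least $d+1$ items $y>k$, each with $\varphi(y)\le\varphi(x)$. By (6), $\varphi(x)\le Z+4g$ and $\varphi(y)\ge\xi_{y-k-1}-4g$. Hence $Z\ge\xi-8g$.

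For $x\le k$, the sequence $e^{\lambda w(x,J_j)}$ is a nonnegative supermartingale in $j$, by (4). The maximal inequality gives $P(Z\ge z)\le2me^{-\lambda z}$ for all real $z$. Therefore, by independence,
$$P(Z\ge\xi-8g)\le2m\,e^{8\lambda g}\,\mathbb E\,e^{-\lambda\xi^+}. \tag{7}$$
Here we bounded the conditional probability by 1 when $\xi<0$.

Now fix an integer $1\le u\le d/2$. If $\xi\le\Delta(d-2u)$, then at least $u$ indices $j\ge d-u$ satisfy $\xi_j\le\Delta(d-2u)$. By Hoeffding's inequality, an index $j=d-u+i\le m$ does so with probability at most $e^{-\Delta^2i^2/(2m)}$. Since $d\le m/2$, an index $j>m$ does so with probability at most $e^{-\Delta^2m/8}$. The expected number of such indices is thus at most
$$\mu:=\sum_{i\ge0}e^{-\Delta^2i^2/(2m)}+me^{-\Delta^2m/8}=O(\sqrt m).$$
Put $u_0=\lceil e^{1+3D}\mu\rceil=O(\sqrt m)$. By independence, for $u_0\le u\le d/2$,
$$P\big(\xi\le\Delta(d-2u)\big)\le\mu^u/u!\le(e\mu/u)^u\le e^{-3Du}.$$

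Either $\xi^+>\Delta(d-2u_0)$, or $\Delta(d-2u-2)<\xi^+\le\Delta(d-2u)$ for some integer $u$ with $u_0\le u\le d/2$. Since $\lambda\Delta=D$,
$$\mathbb E\,e^{-\lambda\xi^+}\le e^{-D(d-2u_0)}+\sum_{u\ge u_0}e^{-3Du}e^{-D(d-2u-2)}\le e^{-Dd+O(\sqrt m)}.$$
So (7) is at most $\delta\exp\big(O(\sqrt m)-DK_0\sqrt m\big)$, which is at most $\delta/10$ for $K_0$ large. □

The failure probabilities of $\mathcal E$ and of the two filters add up to at most $8\delta/10$. This completes the proof of Theorem 3.2.

### 6.3 Proof of Theorem 4.1

Let $\mathbb P_0$ be the law of all the answers and the algorithm's coins under the identity ranking. For $1\le j\le N-k$, let $\mathbb P_j$ be the law when item $k+j$ is moved up to rank $k$ and the other items keep their relative order. Put
$$V_j=w\big(k+j,\{k,\dots,k+j-1\}\big).$$
Under $\mathbb P_0$ the $V_j$ are independent, and $V_j$ is a sum of $j$ independent signs of mean $\Delta$. The likelihood ratio is $d\mathbb P_j/d\mathbb P_0=e^{-\lambda V_j}$. Item $k+j$ is in the top $k$ under $\mathbb P_j$, so either kind of slack implies, for every real $a$,
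$$\mathbb P_0(V_j\le a,\ k+j\notin S)\le e^{\lambda a}\,\mathbb P_j(k+j\notin S)\le e^{\lambda a}\delta. \tag{8}$$

**Part (a).** An algorithm with a given slack also has every larger slack. It therefore suffices to rule out $d=\lfloor t/D+c'\sqrt t\rfloor$. For $t_0$ large, this $d$ is large, $d\ge t/D$, and $2d\le N-k$. For a constant $\beta\in(0,1/3]$ chosen below, let
$$a=\lfloor\Delta(d-\beta\sqrt d/2)\rfloor,\qquad T=\#\{1\le j\le2d:V_j<a\},\qquad p_j=\mathbb P_0(V_j<a).$$
A successful output under $\mathbb P_0$ has at most $d$ items outside $[k]$. If $T>d$, it must therefore omit some $k+j$ with $V_j<a$. By (8),
$$\mathbb P_0(T>d)\le\delta+2d\,e^{\lambda a}\delta\le3d\,\delta\,e^{Dd-D\beta\sqrt d/2}. \tag{9}$$
We now bound the left side from below.

*Mean.* Let $\tau$ be the time at which a $\pm1$ random walk with drift $\Delta$ first reaches $a$. Then $\mathbb E\tau=a/\Delta$ and $P(\tau>j)\le p_j$. For $j>2d$ we have $a\le\Delta j/2$, so Hoeffding's inequality gives $P(\tau>j)\le e^{-\Delta^2j/8}$. Hence
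$$\sum_{j=1}^{2d}p_j\ge a/\Delta-2\ge d-\beta\sqrt d/2-O(1).$$

*Variance.* By Hoeffding's inequality, $\min\{p_j,1-p_j\}\le e^{-(a-\Delta j)^2/(4d)}$ for $j\le2d$. Thus $\sum_{j\le 2d}p_j(1-p_j)=O(\sqrt d)$.

*Tilting.* Let $B=\{d+1,\dots,d+\lceil\sqrt d\rceil\}$. For $j\in B$ and $d$ large, $(a-\Delta j)/\sqrt j\in[-2,0]$. By the central limit theorem, $p_*\le p_j\le2/3$ for all $j\in B$, where $p_*>0$ depends only on $q$. Set $\beta=\min\{1/3,\,Dp_*/12\}$.

Let $\widetilde{\mathbb P}$ be the product law of the $2d$ indicators in which $p_j$ is replaced by $p_j+\beta$ for each $j\in B$. Under this law, $T$ has mean at least $d+\beta\sqrt d/3$ and variance $O(\sqrt d)$. Chebyshev's inequality gives $\widetilde{\mathbb P}(T>d)\ge1/2$ for $d$ large. By the Cauchy–Schwarz inequality,
$$\frac14\le\mathbb P_0(T>d)\prod_{j\in B}\Big(1+\frac{\beta^2}{p_j(1-p_j)}\Big)\le\mathbb P_0(T>d)\,e^{D\beta\lceil\sqrt d\rceil/4}.$$

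Combining this with (9) gives, for $d$ large,
$$t\le Dd-D\beta\sqrt d/5\le t+Dc'\sqrt t-\beta\sqrt{Dt}/5 .$$
This is a contradiction for $c'=\beta/(6\sqrt D)$.

**Part (b).** We may assume $d<t/I$, so that $j=d+1\le N-k$. Rank slack $d$ gives $\mathbb P_0(k+j\in S)\le\delta$. Adding (8) with $a=0$,
$$2\delta\ge\mathbb P_0(V_j\le0)\ge\binom{j}{\lceil j/2\rceil}q^{\lceil j/2\rceil}(1-q)^{\lfloor j/2\rfloor}\ge\frac{\sqrt q\,e^{-Ij}}{j+1}.$$
Taking logarithms and using $j\le t/I+1$ gives $d\ge t/I-C'\log t$. □

### 6.4 Proof of Theorem 4.2

We compare each ranking with those obtained by promoting one omitted item into the top $k$. The factor $k$ inside the logarithm comes from the choice of its new rank.

**Proposition 6.** *Let $1\le u\le k\le v\le N$ be integers, and let $0<f\le1$. Suppose that for every ranking, with probability at least $1-\delta$, the output contains the top $k$ and omits at least $f(N-v)$ items of rank greater than $v$. Let $Q_{u,v}$ be the expected number of queried pairs, on a uniformly random ranking, whose better item has rank greater than $k-u$ and whose worse item has rank greater than $v$. Then*
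$$Q_{u,v}\ge\frac{f(1-\delta)(N-v)}{D}\log\frac{f(1-\delta)u}{e\delta}.$$

*Proof.* We may assume that $v<N$ and that the logarithm is positive. Consider all triples $(\pi,x,j)$ with $\pi_x>v$ and $k-u<j\le k$. Let $\pi'$ be obtained from $\pi$ by moving $x$ up to rank $j$. Let $E$ be the event that $S$ contains the top $k$ of $\pi$ and omits $x$. Put $\alpha=P_\pi(E)$ and $\alpha'=P_{\pi'}(E)$.

By the chain rule, the relative entropy between the laws of the run under $\pi$ and under $\pi'$ equals
$$D\cdot\mathbb E_\pi\,\#\{\text{queried pairs }\{z,x\}: j\le\pi_z<\pi_x\}.$$
By data processing, it is at least $\mathrm{kl}(\alpha\|\alpha')\ge\alpha\log\frac{\alpha}{e\alpha'}$. For fixed $\pi$ and $j$, a pair is counted only when $x$ is its worse item. Summing over triples and applying the log-sum inequality,
$$D\,u\,N!\,Q_{u,v}\ \ge\ \Big(\sum\alpha\Big)\log\frac{\sum\alpha}{e\sum\alpha'}. \tag{10}$$

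The hypothesis gives $\sum\alpha\ge N!\,u\,f(1-\delta)(N-v)$.

On $E$, the item $x$ is the only top-$k$ item of $\pi'$ that is missing from $S$. For fixed $\pi'$, the events "$x$ is the only missing top-$k$ item" are disjoint for different $x$. Each is a failure, so their probabilities under $\pi'$ sum to at most $\delta$. Each pair $(\pi',x)$ arises from at most $N-v$ triples, because the triple is then determined by $\pi_x$. Hence $\sum\alpha'\le N!\,(N-v)\,\delta$.

Substituting these two bounds into (10) proves the claim. □

For part (a) of Theorem 4.2, take $u=v=k$ and $f=(N-k-d)/(N-k)$.

For part (b), we apply the proposition twice with $f=1$. First take $v=k+d+u$. This counts only pairs whose worse item has rank greater than $k+d+u$, and $N-v=N-k-d-u$.

Then reverse the ranking and the answers, and regard $\mathbf X\setminus S$ as the output. On success it contains the top $k'=N-k-d$ items of the reversed ranking. It also omits every item of reversed rank greater than $v'=N-k+u$, and $N-v'=k-u$. In the original ranking, the pairs now counted have both ranks at most $k+d+u$.

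The two classes of pairs are disjoint, so the two bounds add. This proves Theorem 4.2. □
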